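\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,mathtools,amssymb,amsthm}
\usepackage[numbers,sort&compress,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand*\betw{\mathsf{b}}
\newcommand*\tbetw{\widetilde{\betw}}
\newcommand*\domain{\mathcal{D}}
\newcommand*\family{\mathcal{F}}
\newcommand*\Sam{\mathcal{S}}
\newcommand*\rade{\mathsf{R}}
\newcommand*\dev{\mathsf{D}}
\newcommand*\mean{\mathsf{m}}
\newcommand*\E{\mathbb{E}}
\newcommand*\BC{\textsc{bc}}
\newcommand*\algo{\textsf{ABRA-s}}

\begin{document}
\title{One Coupling and Three Paths:\\ Short Proofs of the Guarantees of ABRA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\em COPULA: Latin word for a link or tie}

\begin{abstract}
We simplify the analysis of \algo, the progressive sampling algorithm of
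Riondato and Upfal for betweenness centrality. We prove its correctness theorem,
with the corrected stopping condition of the journal version, from first
principles. A single coupling replaces both McDiarmid's inequality and the
entropy method, and slightly improves a constant. We also prove their bound of
$3$ on the pseudodimension, under a weaker hypothesis, with one use of the
pigeonhole principle in place of a long case analysis. The stopping condition of
the 2016 preprint was derived from a false inequality. For that condition we
prove error $4\varepsilon$, not the stated $\varepsilon$.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Betweenness Centrality (\BC) of a node is the probability that it is internal
to a random shortest path between a random pair of nodes. It can therefore be
estimated by sampling pairs, and the question is when to stop. The algorithm
\algo{} of \citet{RU16} decides this from the sample alone. Their main theorem
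\citep[Thm.~4]{RU16} says that, with probability at least $1-\delta$, all the
estimates returned are within $\varepsilon$ of the exact values.

The proof in~\citep{RU16} is one sentence long, because it quotes a refined
deviation bound of \citet{OGAR13}. That bound rests on two separate concentration
results: McDiarmid's inequality~\citep{McD89}, and the inequality for
self-bounding functions~\citep{BLM00}. The second one in turn uses tensorization
of entropy, a modified logarithmic Sobolev inequality, and a differential
inequality. We show that this machinery can be dropped.

\paragraph*{Which statement is proved} The theorem exists in two versions. The
deviation bound as printed in the preprint \citep[Thm.~2]{RU16} lacks a factor
$2$ on the Rademacher average, and it is false
(Appendix~\ref{app:preprint}). It is also applied at a random sample size,
although it concerns a fixed one. The journal version~\citep{RU18} restores the
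factor. The corrected algorithm uses this bound, a schedule fixed in advance, and
confidence parameter $\delta/2^i$ at iteration $i$.\footnote{We quote the journal
bound, and the stopping condition built on it, from \citet[Thm.~11 and
Alg.~2]{LSV19}.} We prove the corrected theorem in full. We neither prove nor
refute the preprint's theorem with its literal constants.

\paragraph*{Contributions}
\begin{itemize}
\item We give a self-contained proof of correctness (Thm.~\ref{thm:main}). If
  failure were likely, resampling a few entries would turn a uniform sample into
  a failing one. This changes neither the error nor the Rademacher average by
  much, which is a contradiction. One coupling controls both quantities, so the
  journal's $\ln(3/\delta)$ improves to $\ln(2/\delta)$.
\item We give a short proof of the pseudodimension bound
  \citep[Thm.~7]{RU16}, the result with the longest proof in that paper. We allow
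  the exceptional pair of nodes any number of shortest paths, rather than two
  (Thm.~\ref{thm:pd}).
\item The same coupling handles schedules chosen from the data
  (Thm.~\ref{thm:adaptive}). In particular, the algorithm of the preprint, with
  its own stopping condition and any schedule, has error at most $4\varepsilon$
  with probability at least $1-\delta^4/2$ (Corollary~\ref{cor:preprint}).
\end{itemize}

\paragraph*{Outline} Sect.~\ref{sec:related} credits the ideas we use.
Sect.~\ref{sec:prelims} proves all the probabilistic tools, and
Sect.~\ref{sec:static} proves Thms.~\ref{thm:main} and~\ref{thm:pd}. The
appendices treat adaptive schedules and the preprint's stopping condition. They
are not needed for those two theorems.

\section{Related Work}\label{sec:related}
\citet{RK16} bounded the sample size for \BC{} through the VC-dimension, and
showed that this dimension is at most $3$ in undirected graphs with unique
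shortest paths. Their proof and its extension in~\citep[Lemma~3]{RU16} use the
fact that two unique shortest paths meet in a segment, and so does ours. Fact
$\mathsf{F}_2$ in~\citep{RU16} constrains the position of a node common to three
shattered paths. Our observation is that there is only one such node. This makes
any study of the fourth pair unnecessary.

The coupling of Lemma~\ref{lem:coupling} is due to \citet{Mar86,Mar96}, as is the
idea of applying it to a product measure conditioned on an event. It is a known
alternative to the entropy method; see \citet[Ch.~8]{BLM13} and \citet{MR25}.
Lemma~\ref{lem:rade} collects three known facts: the finite-class bound of
\citet{Mas00} in the form of \citep[Thm.~3]{RU16}, symmetrization, and a version
of the self-bounding property of Rademacher averages~\citep{BLM03}. We claim
neither lemma as new, and we prove both so that the whole argument is visible.
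Our contribution is to apply the coupling once, to the event that the algorithm
stops with a wrong answer.

\citet{BN16} pointed out that analyses of adaptive sampling for \BC{} had
neglected the dependence between the stopping time and the error. Our treatment
of this issue uses the classical reverse submartingale property of the maximum
deviation, which \citet{MR21} exploit for time-uniform bounds. Later
algorithms~\citep{CWR23,PV21} use Monte-Carlo Rademacher averages and
variance-dependent inequalities. They have different stopping conditions, and
their analyses need further concentration results.

\section{Preliminaries}\label{sec:prelims}

\subsection{Graphs and Betweenness Centrality}
Let $G=(V,E)$ be a finite graph, directed or not, with non-negative edge weights.
Paths are simple, and SP stands for shortest path. Write $\sigma_{uv}$ for the
number of SPs from $u$ to $v$, and $\sigma_{uv}(w)$ for the number of those that
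have $w$ as an internal node. On the set $\domain$ of ordered pairs of distinct
nodes define
\[
f_w(u,v)=\sigma_{uv}(w)/\sigma_{uv}\in[0,1],
\]
with $0/0=0$, and let $\family=\{f_w: w\in V\}$. We write $\mean_\domain(f)$ for
the average of a function $f$ over $\domain$, and $\mean_x(f)$ for its average
over the entries of $x\in\domain^\ell$. The \BC{} of $w$ is
$\betw(w)=\mean_\domain(f_w)$. Random estimates $\tbetw(w)$ form an
\emph{$(\varepsilon,\delta)$-approximation} if
$\max_w|\tbetw(w)-\betw(w)|\le\varepsilon$ with probability at least $1-\delta$.

Except in Sect.~\ref{sec:special}, we use only that $\family$ is a finite family
of functions from a finite set $\domain$ to $[0,1]$.

\subsection{Rademacher Averages}
Let $\lambda_1,\dots,\lambda_\ell$ be independent uniform signs. For
$x\in\domain^\ell$, let $\mathcal{V}_x$ be the \emph{set} of vectors
$(f(x_1),\dots,f(x_\ell))$, $f\in\family$, and put
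\begin{gather*}
\dev^\pm(x)=\max_{f\in\family}\pm\bigl(\mean_x(f)-\mean_\domain(f)\bigr),
\qquad
\rade(x)=\E_\lambda\max_{f\in\family}\frac1\ell\sum_{j=1}^\ell\lambda_jf(x_j),\\
\omega(x)=\inf_{s>0}\frac1s\ln\sum_{\mathbf v\in\mathcal V_x}
\exp\left(\frac{s^2\|\mathbf v\|_2^2}{2\ell^2}\right).
\end{gather*}
Let $c_1,c_2,\dots$ be independent uniform elements of $\domain$. We write
$\Sam_\ell=(c_1,\dots,c_\ell)$ and $\rho_\ell=2\E\rade(\Sam_\ell)$.

\begin{lemma}\label{lem:rade}
The following hold.
\begin{enumerate}
\item[(a)] $\rade(x)\le\omega(x)$ for all $x\in\domain^\ell$.
\item[(b)] $\E\dev^\pm(\Sam_\ell)\le\rho_\ell$.
\item[(c)] There are functions $a_1,\dots,a_\ell:\domain^\ell\to[0,1]$ such that,
for all $x,y\in\domain^\ell$,
\[
2\ell\rade(y)=\sum_ja_j(y)\qquad\text{and}\qquad
2\ell\rade(x)\ge\sum_{j:\,x_j=y_j}a_j(y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Jensen's inequality,
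$e^{s\rade(x)}\le\sum_{\mathbf v\in\mathcal V_x}\prod_j\cosh(sv_j/\ell)$. Now use
$\cosh t\le e^{t^2/2}$.

(b) Let $(c_j')$ be an independent copy of $(c_j)$. By Jensen's inequality,
$\E\dev^\pm(\Sam_\ell)$ is at most
$\E\max_f\frac1\ell\sum_j(f(c_j)-f(c_j'))$. Since $c_j$ and $c'_j$ can be
swapped, multiplying the $j$-th term by $\lambda_j$ does not change this
expectation. Splitting the maximum in two gives $2\E\rade(\Sam_\ell)$.

(c) Let $f_\lambda$ maximize $\sum_j\lambda_jf(y_j)$, and put
$a_j(y)=2\E_\lambda[\lambda_jf_\lambda(y_j)]$. These numbers sum to
$2\ell\rade(y)$. Fix all signs but the $j$-th, and let $f^\pm$ be the maximizers
for $\lambda_j=\pm1$. Adding the two inequalities that compare $f^+$ with $f^-$
gives $f^+(y_j)\ge f^-(y_j)$. Hence $a_j(y)=\E[f^+(y_j)-f^-(y_j)]\in[0,1]$.
Finally let $I=\{j:x_j=y_j\}$. Moving the expectation over the signs outside $I$
inside the maximum gives
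\[
2\ell\rade(x)\ge2\E_\lambda\max_f\sum_{j\in I}\lambda_jf(y_j)
\ge\sum_{j\in I}a_j(y).\qedhere
\]
\end{proof}

\subsection{Conditioning by Resampling}
A uniform sample can be conditioned on an event that is not too rare by changing
only a few of its entries.

\begin{lemma}[Marton]\label{lem:coupling}
Let $A$ be an event with $\Pr(A)\ge e^{-\gamma}$. There are jointly distributed
$X,Y\in\domain^\ell$ such that $Y$ is uniform, $X$ has the law of $\Sam_\ell$
given $A$, and the set $J=\{j:X_j\ne Y_j\}$ satisfies
\begin{equation}\label{eq:coupling}
\E|J|\le\sqrt{\ell\gamma/2}\qquad\text{and}\qquad
\E\sum_{j\in J}a_j(Y)\le\Bigl(2\gamma\,\E\sum_ja_j(Y)^2\Bigr)^{1/2}
\end{equation}
for all non-negative functions $a_1,\dots,a_\ell$ on $\domain^\ell$.
\end{lemma}

\begin{proof}
Draw $Y$, and then build $X$ from left to right. Given $X_1,\dots,X_{j-1}$, let
\[
q_j(c)=|\domain|\cdot\Pr(c_j=c\mid A,\ c_1=X_1,\dots,c_{j-1}=X_{j-1})
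\qquad\text{and}\qquad p_j=(1-q_j)_+ .
\]
With probability $1-p_j(Y_j)$ set $X_j=Y_j$. Otherwise draw $X_j$ with
probabilities proportional to $(q_j-1)_+$. Since $\mean_\domain(q_j)=1$, the
functions $p_j$ and $(q_j-1)_+$ have the same average. Also, $Y_j$ is independent
of $X_1,\dots,X_{j-1}$. Given these entries, $X_j$ thus has density
$1-p_j+(q_j-1)_+=q_j$ with respect to the uniform law, so $X$ has the required
law.

The product $\prod_jq_j(X_j)$ is the density of that law at $X$, which is at most
$1/\Pr(A)\le e^\gamma$. Taking logarithms and expectations,
\begin{equation}\label{eq:budget}
\sum_j\E k_j\le\gamma,\qquad\text{where } k_j=\mean_\domain(q_j\ln q_j).
\end{equation}
For $q\ge0$ we have $2(q+2)(q\ln q-q+1)\ge3(q-1)^2$. Indeed, the difference and
its derivative vanish at $1$, and its second derivative is
$4(\ln q+1/q-1)\ge0$. Therefore
$\mean_\domain\bigl(3(q_j-1)^2/(q_j+2)\bigr)\le2k_j$, and this gives
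\[
\mean_\domain(p_j^2)\le2k_j\qquad\text{and}\qquad
4\,\mean_\domain(p_j)^2=\mean_\domain(|q_j-1|)^2\le2k_j .
\]
The first bound holds because $q_j+2\le3$ wherever $p_j>0$. The second, which is
Pinsker's inequality, follows from Cauchy--Schwarz and
$\mean_\domain(q_j+2)=3$.

Given all of $Y$ and $X_1,\dots,X_{j-1}$, the index $j$ lies in $J$ with
probability $p_j(Y_j)$. So the left-hand sides in~\eqref{eq:coupling} are
$\sum_j\E\,\mean_\domain(p_j)$ and $\sum_j\E[a_j(Y)p_j(Y_j)]$.
By~\eqref{eq:budget}, $\sum_j\E[\mean_\domain(p_j)^2]\le\gamma/2$ and
$\sum_j\E[p_j(Y_j)^2]\le2\gamma$. Cauchy--Schwarz gives both claims.
\end{proof}

For $r\ge0$ and $\gamma>0$ define
\[
\varphi_\ell(r,\gamma)=2r+\frac{\gamma+\sqrt{\gamma^2+4\ell r\gamma}}{\ell}.
\]
This function increases with $r$. It is the largest solution $\rho$ of
$\rho\le2r+\sqrt{2\gamma\rho/\ell}$, a quadratic inequality in $\sqrt\rho$.

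\begin{lemma}\label{lem:key}
Let $A$ be an event with $\Pr(A)\ge e^{-\gamma}$. Then
\begin{enumerate}
\item[(a)] $\E[\dev^\pm(\Sam_\ell)\mid A]\le\rho_\ell+\sqrt{\gamma/(2\ell)}$; and
\item[(b)] $\rho_\ell\le\varphi_\ell(\omega(\Sam_\ell),\gamma)$ for some outcome
in $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $X,Y,J$ from Lemma~\ref{lem:coupling}. We have
$\dev^\pm(X)\le\dev^\pm(Y)+|J|/\ell$, so (a) follows from
Lemma~\ref{lem:rade}(b) and~\eqref{eq:coupling}. The functions of
Lemma~\ref{lem:rade}(c) satisfy
\[
2\ell\rade(Y)\le2\ell\rade(X)+\sum_{j\in J}a_j(Y)\qquad\text{and}\qquad
\E\sum_ja_j(Y)^2\le\E\sum_ja_j(Y)=\ell\rho_\ell .
\]
By Lemma~\ref{lem:rade}(a) and~\eqref{eq:coupling},
$\rho_\ell\le2r+\sqrt{2\gamma\rho_\ell/\ell}$, where $r$ is the largest value of
$\omega(\Sam_\ell)$ on $A$. This is (b).
\end{proof}

\section{Static Graph BC Approximation}\label{sec:static}

\subsection{Algorithm Description and Analysis}
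Fix sample sizes $S_1<S_2<\cdots$ and positive numbers $\delta_i$ with
$\sum_i\delta_i\le\delta<1$, and let $\gamma_i=\ln(2/\delta_i)$. At iteration
$i$, \algo{} extends its sample to size $\ell=S_i$ and tests whether
\begin{equation}\label{eq:stop}
\varphi_\ell\bigl(\omega(\Sam_\ell),\gamma_i\bigr)
+\sqrt{\frac{\gamma_i}{2\ell}}\le\varepsilon .
\end{equation}
The first time the test succeeds, it returns
$\tbetw(w)=\mean_{\Sam_\ell}(f_w)$ for all $w\in V$. We assume that
$\gamma_i/S_i\to0$, as is the case for a geometric schedule with
$\delta_i=\delta/2^i$. This assumption serves only to make the algorithm
terminate, which it then does because
$\omega(\Sam_\ell)\le\sqrt{2\ln|V|/\ell}$.

The journal's condition is~\eqref{eq:stop} with
$\gamma_i=\ln(3\cdot2^i/\delta)$. It is the special case
$\delta_i=\frac23\delta/2^i$.

\begin{theorem}[correctness]\label{thm:main}
For every graph, the output of \algo{} with stopping condition~\eqref{eq:stop} is
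an $(\varepsilon,\delta)$-approximation.
\end{theorem}

\begin{proof}
Fix $i$ and a sign, and let $\ell=S_i$. Let $A$ be the event
that~\eqref{eq:stop} holds and $\dev^\pm(\Sam_\ell)>\varepsilon$. Suppose that
$\Pr(A)\ge e^{-\gamma_i}$. Part (a) of Lemma~\ref{lem:key}, followed by part (b)
and~\eqref{eq:stop}, gives
\[
\varepsilon<\E[\dev^\pm(\Sam_\ell)\mid A]
\le\rho_\ell+\sqrt{\frac{\gamma_i}{2\ell}}\le\varepsilon,
\]
a contradiction. So $\Pr(A)<\delta_i/2$. If the output has error greater than
$\varepsilon$, one of these events occurs. Their probabilities, over both signs
and all $i$, sum to at most $\delta$.
\end{proof}

\subsection{Adaptive Sample Schedules}
When the sample sizes depend on the data, we need a test that is safe at every
size. The next theorem provides one, and its term $\sqrt{\gamma/(2\ell)}$ pays
nothing for the repeated testing.

\begin{theorem}\label{thm:adaptive}
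Let $\varepsilon,\gamma,\beta_1,\beta_2,\dots$ be positive. The probability that
\begin{equation}\label{eq:adaptive}
\varphi_\ell\bigl(\omega(\Sam_\ell),\beta_\ell\bigr)+\sqrt{\frac{\gamma}{2\ell}}
\ \le\ \varepsilon\ <\ \max_{w\in V}|\mean_{\Sam_\ell}(f_w)-\betw(w)|
\end{equation}
holds for some $\ell\ge1$ is at most $2e^{-\gamma}+\sum_\ell e^{-\beta_\ell}$.
\end{theorem}

For example, $\gamma=\ln(3/\delta)$ and $\beta_\ell=\gamma+\ln(\ell^2+\ell)$ give
an $(\varepsilon,\delta)$-approximation under every schedule. Another choice
gives a guarantee for the algorithm of the preprint.

\begin{corollary}\label{cor:preprint}
With the stopping condition of \citep[Eq.~(10)]{RU16} and any increasing sample
schedule, adaptive or not, \algo{} returns a
$(4\varepsilon,\delta^4/2)$-approximation.
\end{corollary}

The proofs are in Appendices~\ref{app:adaptive} and~\ref{app:preprint}.

\subsection{Special Cases}\label{sec:special}
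Associate with each node $w$ the range
$R_w=\{(c,t)\in\domain\times[0,1]:t\le f_w(c)\}$. A set $B$ is \emph{shattered}
if each of its subsets equals $B\cap R_w$ for some $w$. The
\emph{pseudodimension} of $\family$ is the largest size of a shattered set. As in
\citep[Sect.~4.3 and Lemma~3]{RU16}, the graph is now undirected.

\begin{theorem}\label{thm:pd}
In an undirected graph, a shattered set of size four has at most two elements
$((u,v),t)$ with $\sigma_{uv}\le1$. Consequently, if $\sigma_{uv}\le1$ for all
but at most one unordered pair $\{u,v\}$, then the pseudodimension of $\family$
is at most $3$.
\end{theorem}

Call a path \emph{unique} if it is the only SP between its endpoints. If $x$ and
$y$ lie on a unique path $p$, then the segment of $p$ between them is the only SP
from $x$ to $y$.\footnote{This remains true with edges of weight zero. Another SP
from $x$ to $y$ would use an edge outside $p$, between two consecutive visits $a$
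and $b$ to $p$. That detour and the segment of $p$ between $a$ and $b$ are both
SPs. Exchanging them gives a second simple SP between the endpoints of $p$.} We
denote this segment by $[x,y]$. It does not depend on $p$.

\begin{lemma}\label{lem:three}
Let $I_1,I_2,I_3$ be the sets of internal nodes of three unique paths. Suppose
that, for each $k$, some node $x_k$ lies outside $I_k$ and in the other two sets.
Then $|I_1\cap I_2\cap I_3|\le1$.
\end{lemma}

\begin{proof}
Suppose that $z\ne z'$ lie in all three sets. Then so does $[z,z']$, which
therefore contains no $x_k$. Each $x_k$ lies on a unique path through $z$ and
$z'$, so either $z\in[x_k,z']$ or $z'\in[x_k,z]$. Two of the three nodes fall in
the same case, say $z\in[x_1,z']$ and $z\in[x_2,z']$. Then $x_1$ and $x_2$ lie on
the third path on the same side of $z$. One of them is thus between $z$ and the
other, say $x_1\in[x_2,z]$. But $x_2,z\in I_1$, so $x_1\in I_1$, a
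contradiction.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:pd}]
Let $e_k=((u_k,v_k),t_k)$, $1\le k\le4$, form a shattered set, and suppose that
$\sigma_{u_kv_k}\le1$ for $k\le3$. Each $e_k$ is missed by some range and
contained in another, so $t_k>0$ and $\sigma_{u_kv_k}\ge1$. Hence, for $k\le3$,
we have $e_k\in R_w$ exactly when $w$ belongs to the set $I_k$ of internal nodes
of the unique path from $u_k$ to $v_k$. The subsets $\{e_2,e_3\}$, $\{e_1,e_3\}$
and $\{e_1,e_2\}$ provide nodes $x_1,x_2,x_3$ as in Lemma~\ref{lem:three}. The
subsets $\{e_1,e_2,e_3\}$ and $\{e_1,e_2,e_3,e_4\}$ provide two different nodes
of $I_1\cap I_2\cap I_3$. This contradicts the lemma.

For the second claim, note that $f_w(u,v)=f_w(v,u)$. If two elements lie over the
same unordered pair, every range that contains the one with the larger threshold
contains both. So a shattered set has at most one element over the exceptional
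pair, and by the first claim it cannot have size four.
\end{proof}

\section{Conclusions}
The corrected guarantee of \algo{} follows from three elementary facts about
Rademacher averages and one resampling argument. The pseudodimension bound
follows from a property of three paths. It remains open whether $4\varepsilon$
can be replaced by $\varepsilon$ in Corollary~\ref{cor:preprint}, with failure
probability $\delta$. By Appendix~\ref{app:preprint}, a proof would have to use
the structure of shortest paths.

\appendix

\section{Adaptive Sample Schedules}\label{app:adaptive}
\begin{proof}[Proof of Thm.~\ref{thm:adaptive}]
Let $m$ be the least $\ell$ with $\rho_\ell+\sqrt{\gamma/(2\ell)}\le\varepsilon$,
or $m=\infty$ if there is none. This number is not random. We show that the test
is unlikely to succeed before $m$, and that the error is unlikely to exceed
$\varepsilon$ from $m$ on.

For $\ell<m$, the left inequality in~\eqref{eq:adaptive} implies
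$\varphi_\ell(\omega(\Sam_\ell),\beta_\ell)<\rho_\ell$. By
Lemma~\ref{lem:key}(b), this event has probability less than $e^{-\beta_\ell}$.

Now let $m$ be finite, and fix a sign and an integer $N\ge m$. Let $A$ be the
event that $\dev^\pm(\Sam_\ell)>\varepsilon$ for some $\ell\in[m,N]$, and let
$A_\ell$ be the event that $\ell$ is the largest such index. The event $A_\ell$
is invariant under permutations of $c_1,\dots,c_\ell$. Given $A_\ell$ and the
multiset of these entries, their order is therefore uniform, and
$\mean_{\Sam_m}(f)$ has conditional expectation $\mean_{\Sam_\ell}(f)$ for every
$f$. Choosing $f$ to attain $\dev^\pm(\Sam_\ell)$ shows that the conditional
expectation of $\dev^\pm(\Sam_m)$ exceeds $\varepsilon$. If $\Pr(A)>0$, averaging
gives
\[
\E[\dev^\pm(\Sam_m)\mid A]>\varepsilon\ge\rho_m+\sqrt{\gamma/(2m)} .
\]
By Lemma~\ref{lem:key}(a), $\Pr(A)<e^{-\gamma}$. Let $N\to\infty$, and add the
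bounds for the two signs and for all $\ell<m$.
\end{proof}

\section{The Stopping Condition of the Preprint}\label{app:preprint}
Write $L=\ln(2/\delta)$, $\omega=\omega(\Sam_\ell)$,
$Q=\sqrt{L^2+2\ell\omega L}$ and $\alpha=L/(L+Q)$. The condition of
\citep[Eq.~(10)]{RU16} is $\Delta_\ell\le\varepsilon$, where
\[
\Delta_\ell=\frac{\omega}{1-\alpha}+\frac{L}{2\ell\alpha(1-\alpha)}
+\sqrt{\frac{L}{2\ell}} .
\]
The first two terms equal $\omega+(Q^2-L^2)/(2\ell Q)$ and $(L+Q)^2/(2\ell Q)$.
Hence
\begin{equation}\label{eq:preprint}
\Delta_\ell=\omega+\frac{L+Q}{\ell}+\sqrt{\frac{L}{2\ell}}
=\varphi_\ell(\omega/2,L)+\sqrt{\frac{L}{2\ell}} .
\end{equation}
This is the left-hand side of~\eqref{eq:stop} with $\omega$ halved and with
$\delta$ in place of $\delta_i$.

\paragraph*{The condition fails for general families} Let $\family$ consist of
all functions from $\domain$ to $\{0,1\}$. Taking $s=\sqrt2\,\ell$ in the
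definition of $\omega$ gives $\omega\le\ln(1+e)/\sqrt2<0.93$. For fixed $\delta$
and large $\ell$ we thus have $\Delta_\ell<0.95$ on every sample, whatever
$\domain$ is. If $|\domain|>20\ell$, the indicator function of the sampled points
has deviation at least $1-\ell/|\domain|>0.95$. So the maximum deviation exceeds
$\Delta_\ell$ with probability one. The bound stated in \citep[Thm.~2]{RU16}
is~\eqref{eq:preprint} with $\rade(\Sam_\ell)\le\omega$ in place of $\omega$, so
it is false. This family does not come from a graph: the example invalidates the
preprint's proof of its Thm.~4, but does not refute the statement.

\begin{proof}[Proof of Corollary~\ref{cor:preprint}]
The algorithm terminates because $\Delta_\ell\to0$. Apply
Thm.~\ref{thm:adaptive} with accuracy $4\varepsilon$, $\gamma=4L$ and
$\beta_\ell=4L+\sqrt{\ell L/2}$. Since
$\varphi_\ell(\omega,\beta)\le4\omega+2\beta/\ell$ and $Q\ge L$,
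\[
\varphi_\ell(\omega,\beta_\ell)+\sqrt{\frac{\gamma}{2\ell}}
\le4\omega+\frac{8L}{\ell}+4\sqrt{\frac{L}{2\ell}}\le4\Delta_\ell .
\]
The probability of stopping with error greater than $4\varepsilon$ is therefore
at most
\[
e^{-4L}\Bigl(2+\int_0^\infty e^{-\sqrt{xL/2}}\,dx\Bigr)
=\frac{\delta^4}{16}\Bigl(2+\frac4L\Bigr)<\frac{\delta^4}{2},
\]
where we used $L>\ln2$.
\end{proof}

\end{document}
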